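\documentclass{amsart}

\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[Common poles for the resolvent of fractional powers]{Rational approximations to the resolvent of fractional powers of operators with poles independent of the step size}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We approximate $(I+h\mathcal{L}^{\alpha})^{-1}$, where $\mathcal{L}$ is self-adjoint with spectrum in $[c,+\infty)$, $c>0$, and $0<\alpha<1$, by rational functions whose $k$ poles do not depend on $h$. For each fixed $h_0>0$, one set of negative poles gives an error $\mathcal{O}(h^{-1}e^{-2\pi\sqrt{\alpha k}})$ for all $h\ge h_0$. This order in $k$ cannot be improved even for a single $h$. If all $h>0$ are admitted, the best uniform bound for $h$ times the error has exact order $e^{-2\pi\sqrt{\alpha k}}$ for $\alpha<1/2$, $\sqrt{k}\,e^{-\pi\sqrt{2k}}$ for $\alpha=1/2$, and $e^{-\pi\sqrt{2k}}$ for $\alpha>1/2$. The lower bounds refer to the worst case over $\mathcal{L}$ and allow arbitrary complex poles. These results follow from a two-sided estimate of the least number of common poles, which also covers complex steps in a sector and bounded operators.
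\end{abstract}

\maketitle

\section{Introduction}

Consider a self-adjoint operator $\mathcal{L}$ on a Hilbert space, with spectrum in $[c,\Lambda]$, where $0<c<\Lambda\le+\infty$ and $[c,+\infty]$ is read as $[c,+\infty)$. Fix $0<\alpha<1$. An implicit integrator for $u'=-\mathcal{L}^{\alpha}u$ has to apply
\[
(I+h\mathcal{L}^{\alpha})^{-1},
\]
where $h$ is proportional to the time step. Let $\Pi_k$ be the space of complex polynomials of degree at most $k$. If $(1+h\lambda^{\alpha})^{-1}$ is replaced by $p(\lambda)/q(\lambda)$ with $p,q\in\Pi_k$, the cost is at most $k$ inversions of shifts of $\mathcal{L}$. By the spectral theorem, the worst error in the operator norm over all such $\mathcal{L}$ is the scalar error on $[c,\Lambda]$.

Aceto and Novati \cite{AN} insert a Pad\'e approximant of $\lambda^{-\alpha}$ into $\lambda^{-\alpha}/(\lambda^{-\alpha}+h)$ and tune its center to $k$ and $h$. For $\Lambda=+\infty$ and fixed $h>0$, their main theorem estimates the error by a multiple of
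\begin{equation}\label{an}
h^{-1}k^{-4\alpha}(\ln k)^{2\alpha}.
\end{equation}
Faster convergence is offered by other quadrature rules, see \cite{BP} for the fractional power and \cite{DDN} for the resolvent, and by best approximation. Stahl \cite{St}, sharpening work of Ganelius \cite{Ga} and others, proved that the best error of type $(k,k)$ for $x^{\alpha}$ on $[0,1]$ is asymptotic to $4^{1+\alpha}\sin(\pi\alpha)e^{-2\pi\sqrt{\alpha k}}$. With this approximant the same substitution gives $\mathcal{O}(h^{-1}e^{-2\pi\sqrt{\alpha k}})$. Methods based on best approximation, including that of the resolvent itself, are developed in \cite{HLMM}.

In \cite{AN} and \cite{HLMM} the poles move with $h$. Every change of step size therefore calls for new factorizations, or for a new rational Krylov space. For $\Lambda<+\infty$ this can be avoided with Zolotarev poles, which serve all Cauchy--Stieltjes functions at the rate $\exp(-\pi^2k/\ln(16\Lambda/c))$, see \cite{BR} and \cite[Corollary 3.18]{MR}. Parameter-independent poles for fractional diffusion are studied in \cite{DHS}, and shared poles for the exponential in \cite{GS}. The Zolotarev rate degenerates as $\Lambda\to+\infty$. As far as we know, the accuracy attainable for the resolvent with common poles has not been determined.

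Here we determine it for $\Lambda=+\infty$ up to constant factors. For a set $H$ of steps put
\begin{equation}\label{Ek}
E_k(H):=\inf_{q\in\Pi_k}\ \sup_{h\in H}\ \inf_{p\in\Pi_k}\ \sup_{\lambda\ge c}\ |h|\left|\frac{1}{1+h\lambda^{\alpha}}-\frac{p(\lambda)}{q(\lambda)}\right| ,
\end{equation}
where $q$ has no zeros in $[c,+\infty)$. The factor $|h|$ matches (\ref{an}). It amounts to measuring the absolute error for $(\mathcal{L}^{\alpha}+h^{-1}I)^{-1}$. We write $\asymp$ for two-sided bounds with positive constants independent of $k$. For every $\alpha\in(0,1)$ and every fixed $h_0>0$ we show that
\begin{equation}\label{res1}
E_k([h_0,+\infty))\asymp E_k(\{h_0\})\asymp e^{-2\pi\sqrt{\alpha k}}.
\end{equation}
Thus the algebraic factor in (\ref{an}) can be replaced by the optimal root-exponential one, with a single set of poles for all $h\ge h_0$. When arbitrarily small steps are admitted, a transition appears:
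\begin{equation}\label{res2}
c^{\alpha}E_k((0,+\infty))\asymp
\begin{cases}
e^{-2\pi\sqrt{\alpha k}}, & 0<\alpha<1/2,\\
\sqrt{k}\,e^{-\pi\sqrt{2k}}, & \alpha=1/2,\\
e^{-\pi\sqrt{2k}}, & 1/2<\alpha<1.
\end{cases}
\end{equation}
So sharing the poles among all steps costs only a constant factor if and only if $\alpha<1/2$. The upper bounds are reached with real negative poles, and the lower bounds hold for arbitrary complex ones. Both (\ref{res1}) and (\ref{res2}) follow from Theorem \ref{main}. That theorem counts the common poles needed for a given tolerance, with a remainder estimate that is uniform in the spectral interval and in the range of $|h|$. It also admits $|\arg h|\le\theta<\pi$, since complex values of $h$ occur in fully implicit Runge--Kutta methods.

Our construction starts from a trapezoidal rule whose density of nodes decreases on the logarithmic scale. For $x^{\alpha}$ and related functions this device is due to \cite{TNW,HHT}, see also \cite{XXYZ}. The obstacle here is that $(1+h\lambda^{\alpha})^{-1}$ has poles on other sheets of the logarithm, and they move with $h$. We cancel them before applying the rule, in the spirit of the classical approximation by entire functions of exponential type \cite{Ak}. The lower bound combines divided differences of rational functions, as in L\"owner \cite{Lo}, with a count of dimensions in phase space of the kind used by Landau \cite{La} and Berezin \cite{Be}.

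Section \ref{sec2} fixes the notation and describes the poles. Section \ref{sec3} bounds the error, and Section \ref{sec4} proves the matching lower bound. The consequences for unbounded operators are drawn in Section \ref{sec5}. Section \ref{sec6} treats bounded operators and rational Krylov methods.

\section{The rational approximation}\label{sec2}

Fix $\theta\in[0,\pi)$ and $\beta\in[-1,1]$. Unless otherwise stated, the letter $C$ and the symbol $\mathcal{O}$ involve constants that depend only on $\alpha,\theta,\beta$. We write $x_+=\max(x,0)$, and $w=t+iy$ for a complex variable. The steps range over a nonempty set
\[
H=\{h\in\mathbb{C}\setminus\{0\}:\ h_0\le|h|\le h_1,\ |\arg h|\le\theta\},\qquad 0\le h_0\le h_1\le+\infty .
\]
Let $\varepsilon>0$, with $\varepsilon<1$ if $\beta=0$. We denote by $K(\varepsilon)$ the least $k$ for which there are $q\in\Pi_k$, without zeros in $[c,\Lambda]$, and $p_h\in\Pi_k$ such that
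\begin{equation}\label{tol}
\left|\frac{1}{1+h\lambda^{\alpha}}-\frac{p_h(\lambda)}{q(\lambda)}\right|\le\varepsilon|h|^{-\beta},\qquad \lambda\in[c,\Lambda],\quad h\in H.
\end{equation}
The choices $\beta=1,0,-1$ correspond to (\ref{Ek}), to the absolute error, and to the error per unit step.

We set $\lambda=e^{s}$ and
\[
J=\{s\in\R: c\le e^s\le\Lambda\},\qquad f_h(w)=\frac{1}{1+he^{\alpha w}},\qquad a_h=-\frac{\ln|h|}{\alpha}.
\]
The poles of $f_h$ are the points $a_h+i((2n+1)\pi-\arg h)/\alpha$, $n\in\mathbb{Z}$. They are simple, with residue $-1/\alpha$, and their distance from $\R$ is at least
\[
d:=\frac{\pi-\theta}{\alpha}.
\]
The numbers $a_h$, $h\in H$, fill a closed interval $A$. With $\hat s$ the point of $A$ nearest to $s$, define
\begin{equation}\label{P}
P(s)=\ln\frac1\varepsilon-\alpha\beta\hat s-\alpha|s-\hat s|,\qquad s\in\R .
\end{equation}
This function is concave, with slopes among $\alpha$, $-\alpha\beta$, $-\alpha$. The right-hand side of (\ref{tol}) equals $e^{-P(a_h)}$. Let $\nu=1$ if $d=2\pi$ and $\nu=0$ otherwise, and put
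\begin{equation}\label{omega}
\omega_0=\frac{P_+}{2\pi},\qquad \omega_1=\frac{P_++\nu\ln(1+P_+)}{\min(d,2\pi)},\qquad
\omega=\begin{cases}\omega_1&\text{on }A,\\ \omega_0&\text{on }\R\setminus A.\end{cases}
\end{equation}
We shall see that $\omega/\pi$ is the right density of poles. We assume throughout that the interval $X=\{s\in J:P(s)>0\}$ is bounded. This is so whenever $\Lambda<+\infty$, or $h_0>0$, or $\beta>0$. Remainders will be measured by
\begin{equation}\label{M}
M=1+|X|+\sup_J P_+ .
\end{equation}

For a finite multiset $Z$ of real numbers let
\[
\mathcal{R}(Z)=\Big\{s\mapsto p(e^s)\prod_{z\in Z}(e^s+e^z)^{-1}:\ p\in\Pi_{|Z|}\Big\}.
\]
In the variable $\lambda$ these functions have the negative poles $-e^z$. The sum and the product of an element of $\mathcal{R}(Z)$ and one of $\mathcal{R}(Z')$ lie in $\mathcal{R}(Z\cup Z')$, where multiplicities are added. We use the kernels
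\[
\Phi(w)=\frac1{1-e^{w}},\qquad \sigma(w)=\frac1{1+e^{w}}=\Phi(w\pm i\pi),
\]
and note that $\sigma(s-z)\in\mathcal{R}(\{z\})$. Effects at the ends of an interval will be handled by one multiple pole.

\begin{proposition}\label{mult}
Let $Z$ consist of $n$ copies of $b\in\R$.
\begin{enumerate}
\item There is $\chi\in\mathcal{R}(Z)$ with $0\le\chi\le1$ on $\R$, $\chi\le e^{-n/10}$ on $[b+1,+\infty)$ and $1-\chi\le e^{-n/10}$ on $(-\infty,b-1]$.
\item For $\Re w=b$ there are $R_{\pm}\in\mathcal{R}(Z)$, continuous in $w$ and bounded by $2^n$ on $\R$, such that $|\Phi(s-w)-R_{\pm}(s)|\le3e^{-n/2}$ for $\pm(s-b)\ge1$.
\end{enumerate}
\end{proposition}

\begin{proof}
The space $\mathcal{R}(Z)$ consists of the polynomials of degree at most $n$ in $x=\sigma(s-b)\in(0,1)$. For $|s-b|\ge1$ we have $|x-1/2|>0.23$. So Hoeffding's inequality gives (1) with $\chi=\sum_{j>n/2}\binom nj x^j(1-x)^{n-j}$.

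For (2) put $z=e^{w-b}$, so that $|z|=1$ and $\Phi(s-w)=-zx/(1-(1+z)x)$. For $s\ge b+1$ we have $|1+z|x\le2/(1+e)<e^{-1/2}$, and we take $R_+=-zx\sum_{j<n}((1+z)x)^j$. The other case follows from $\Phi(s-w)=1-\Phi(w-s)$ by reflection about $b$.
\end{proof}

The remaining poles come mostly from a quadrature rule. Let $[l,r]\subset\overline X$, and let $\Omega$ be one of the Lipschitz functions $\omega_0,\omega_1$. Define an entire function $\phi$, real on $\R$, by
\[
\phi(0)=0,\qquad \phi'(w)=B+\frac1{\sqrt\pi}\int_{\R}\Omega(u)e^{-(w-u)^2}du .
\]
Since $\int_\R e^{-(w-u)^2}du=\sqrt\pi$ for all $w$, we have $|\phi'(w)-B-\Omega(t)|\le C$ for $|y|\le2\pi$. We fix the constant $B$ so that in this strip
\begin{equation}\label{phi}
\Omega(t)+\pi\le\Re\phi'(w)\le|\phi'(w)|\le\Omega(t)+C .
\end{equation}
Integrating vertically we obtain
\begin{equation}\label{imphi}
\operatorname{sgn}(y)\Im\phi(w)\ge|y|(\Omega(t)+\pi),\qquad |y|\le2\pi .
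\end{equation}
By (\ref{phi}) there are zeros $l'\in[l-3,l-2]$ and $r'\in[r+2,r+3]$ of $\cos\phi$. The nodes $t_j$ are the zeros of $\sin\phi$ in $(l',r')$. Their number is
\begin{equation}\label{count}
\frac{\phi(r')-\phi(l')}{\pi}\le\frac1\pi\int_l^r\Omega(t)\,dt+CM .
\end{equation}
For $n=1,2,3$ let $Q_n$ be the rectangle $l'\le t\le r'$, $|y|\le n\pi$, with positively oriented boundary. Finally, let
\[
\Psi(w)=\frac{\cot\phi(w)\pm i}{2i}\qquad\text{for }\pm y>0 .
\]

\begin{proposition}\label{quad}
Let $G$ be holomorphic near $Q_3$, and set
\[
\rho(w)=\frac{G(w-i\pi)-G(w+i\pi)}{2\pi i}.
\]
Let $\partial_vQ_1$ denote the vertical sides of $Q_1$. Then, for $l'<s<r'$,
\begin{equation}\label{id}
\begin{split}
G(s)={}&\sum_j\frac{\pi\rho(t_j)}{\phi'(t_j)}\sigma(s-t_j)+2\pi i\sum_{\pm}(\rho\Psi)(s\pm i\pi)\\
&-\int_{\partial Q_2}(\rho\Psi)(w)\sigma(s-w)\,dw+\frac1{2\pi i}\int_{\partial_vQ_1}G(w)\Phi(s-w)\,dw .
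\end{split}
\end{equation}
\end{proposition}

\begin{proof}
Put $u(w)=\rho(w)\sigma(s-w)$ and $\mathcal{I}=\int_{l'}^{r'}u(t)\,dt$. The only pole of $\Phi(s-w)$ in $Q_1$ is $w=s$, with residue $1$. Integrating $G(w)\Phi(s-w)$ over $\partial Q_1$ shows that $G(s)$ is the sum of $\mathcal{I}$ and the last term of (\ref{id}).

In $Q_2$ the function $u$ has poles only at $s\pm i\pi$, with residues $\rho(s\pm i\pi)$. Its integrals over the upper and lower halves of $\partial Q_2$ are therefore $2\pi i\rho(s\pm i\pi)\mp\mathcal{I}$. By (\ref{imphi}), the poles of $\cot\phi$ in $Q_2$ are exactly the $t_j$. Hence
\[
\int_{\partial Q_2}u\Psi\,dw=\sum_j\frac{\pi u(t_j)}{\phi'(t_j)}+\pi\sum_{\pm}\rho(s\pm i\pi)\big(\cot\phi(s\pm i\pi)\pm i\big)-\mathcal{I}.
\]
Solving for $\mathcal{I}$ gives (\ref{id}).
\end{proof}

\section{Error analysis}\label{sec3}

We first show that one set of poles serves all functions with a given growth in $Q_3$. Errors are normalized so that the target is $\mathcal{O}(1)$.

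\begin{proposition}\label{univ}
There is a multiset $Z$ with $|Z|\le\frac1\pi\int_l^r\Omega+CM$ and the following property. If $G$ is holomorphic near $Q_3$ and
\begin{equation}\label{growth}
|G(w)|\le \exp\big(\max(2\pi,|y|)\,\Omega(t)\big),\qquad w\in Q_3,
\end{equation}
then some $R\in\mathcal{R}(Z)$ satisfies $|G-R|\le C$ on $[l-1,r+1]$ and $|R|\le e^{CM}$ on $\R$.
\end{proposition}

\begin{proof}
We examine the terms of (\ref{id}). The first is rational and uses the nodes counted in (\ref{count}). For $\pi\le|y|\le2\pi$, (\ref{growth}) and (\ref{imphi}) give
\[
|\rho(w)|\le e^{(|y|+\pi)\Omega(t)},\qquad|\Psi(w)|\le Ce^{-2|y|\Omega(t)},
\]
so that $|\rho\Psi|\le C$ there. This bounds the second term.

On the horizontal sides of $Q_2$ we have $\sigma(s-w)=\sigma(s-t)$. Replacing this by $\sigma(s-\lfloor t\rfloor)$ gives a rational function with $\mathcal{O}(M)$ fixed poles. The error is at most
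\[
C\int_\R\big(\sigma(s-t)-\sigma(s-t+1)\big)dt=C .
\]

On the left side of $Q_2$, the number $z=\phi(w)-\phi(l')$ satisfies $|z|\le C|\Im z|$ by (\ref{phi}) and (\ref{imphi}). Hence $\cot\phi(w)=-\tan z$ is bounded there, and likewise on the right side. All the vertical contributions to (\ref{id}) are thus integrals of $\Phi(s-w)$ against measures of mass at most $e^{CM}$ on the lines $\Re w=l'$ and $\Re w=r'$. By Proposition \ref{mult}(2), $\mathcal{O}(M)$ copies of $l'$ and $r'$ approximate them within $1$ on $[l-1,r+1]$.

None of these poles depends on $G$, and each rational function used is bounded by $e^{CM}$ on $\R$.
\end{proof}

Now cut $\overline X$ at the endpoints of $A$ and at the points whose distance from $A$ is $4$. This gives at most five closed intervals, which we call pieces. On each of them $P$ is affine.

\begin{proposition}\label{local}
For each piece $[l,r]$ there is $Z$, with $|Z|\le\frac1\pi\int_l^r\omega+CM$, such that for every $h\in H$ some $R\in\mathcal{R}(Z)$ satisfies
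\[
|e^{P(a_h)}f_h-R|\le C\quad\text{on }[l-1,r+1]
\]
and has oscillation at most $e^{CM}$ on $\R$.
\end{proposition}

\begin{proof}
Write $a=a_h$. Let $\delta=\min(1,|d-2\pi|/4)$ if $d\ne2\pi$, and $\delta=1$ if $d=2\pi$. At distance at least $\delta$ from the poles of $f_h$,
\[
|f_h(w)|\le Ce^{-\alpha(t-a)_+},\qquad|f_h(w)-1|\le Ce^{-\alpha(a-t)_+}.
\]
If $P$ is nonincreasing on $[l,r]$, put $\iota=0$. By concavity $P$ is then nonincreasing on $[l,+\infty)$. Since $P$ is $\alpha$-Lipschitz, we get $P(a)-\alpha(t-a)_+\le P(t)+3$ for $t\ge l-3$. If $P$ increases on $[l,r]$, put $\iota=1$ and argue symmetrically. In both cases
\begin{equation}\label{away}
e^{P(a)}|f_h(w)-\iota|\le Ce^{P(t)}\le Ce^{2\pi\omega_0(t)}\le Ce^{2\pi\omega_1(t)}
\end{equation}
for $l-3\le t\le r+3$, at distance at least $\delta$ from the poles. If $\dist([l,r],A)\ge4$, this covers all of $Q_3$. The claim then follows from Proposition \ref{univ} with $\Omega=\omega_0$, because constants belong to $\mathcal{R}(Z)$.

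For the other pieces we take $\Omega=\omega_1$. Each of them lies in $A$ or has length at most $4$, so $\int_l^r\omega_1\le\int_l^r\omega+CM$. Put $b=\omega_1(a)$. For each of the at most four poles $\zeta=a\pm iy_\zeta$ with $0<y_\zeta\le4\pi$, let
\[
U_\zeta(w)=\exp\big(\mp ib(w-\zeta)-(w-\zeta)^2\big).
\]
Since $U_\zeta(\zeta)=1$, the function
\[
G(w)=e^{P(a)}\Big(f_h(w)-\iota+\frac1\alpha\sum_\zeta\frac{U_\zeta(w)}{w-\zeta}\Big)
\]
is holomorphic for $|y|\le4\pi$. We have $P(a)\le db\le y_\zeta b$ and $b\le\omega_1(t)+C|t-a|$. Therefore
\begin{equation}\label{U}
e^{P(a)}|U_\zeta(w)|\le Ce^{b|y|-(t-a)^2}\le Ce^{|y|\omega_1(t)},\qquad|y|\le3\pi .
\end{equation}
In particular $G$ differs from $e^{P(a)}(f_h-\iota)$ by $\mathcal{O}(1)$ on $\R$. It remains to check (\ref{growth}) up to a constant factor.

Outside the discs $|w-\zeta|<\delta$ this follows from (\ref{away}) and (\ref{U}). Inside such a disc, (\ref{U}) still bounds the terms belonging to the other poles, and $f_h(w)+1/(\alpha(w-\zeta))$ is bounded. Estimating $U_\zeta'$ on the segment from $\zeta$ to $w$ gives
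\[
\left|\frac{U_\zeta(w)-1}{w-\zeta}\right|\le C(1+b)e^{b(|y|-y_\zeta)_+}.
\]
Since $b\le\omega_1(t)+C$ in the disc, it is enough to prove that
\begin{equation}\label{need}
(1+b)e^{P(a)}\le Ce^{bY},\qquad Y:=\max(2\pi,|y|)-(|y|-y_\zeta)_+ .
\end{equation}
If $d\ne2\pi$, then $Y\ge\max(2\pi,d)-2\delta\ge\min(2\pi,d)+2\delta$, and (\ref{need}) follows from $P(a)\le\min(2\pi,d)\,b$. If $d=2\pi$, then $Y\ge2\pi$ and $b\le P_+(a)$. The left-hand side of (\ref{need}) is then at most $(1+P_+(a))e^{P_+(a)}=e^{2\pi b}$.
\end{proof}

Joining the pieces gives the upper bound.

\begin{theorem}\label{upper}
Assume that $X$ is bounded. Then (\ref{tol}) can be satisfied with a polynomial $q$ whose zeros are all real and negative, and with
\[
k\le\frac1\pi\int_J\omega(s)\,ds+CM .
\]
\end{theorem}

\begin{proof}
Let $F=e^{P(a_h)}f_h$. We have $|f_h'(s)|\le Ce^{-\alpha|s-a_h|}$ on $\R$. So the oscillation of $F$ on any interval $U$ is at most
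\begin{equation}\label{osc}
Ce^{P(a_h)-\alpha\dist(a_h,U)}\le C\sup_Ue^{P}.
\end{equation}
List the pieces and the components of $J\setminus X$ from left to right as $J_1,\dots,J_m$, $m\le7$, with right endpoints $b_1,\dots,b_m$. For each $i$ there is $R_i\in\mathcal{R}(Z_i)$ with $|F-R_i|\le C$ within distance $1$ of $J_i$. For a piece this is Proposition \ref{local}. For a component of $J\setminus X$, (\ref{osc}) shows that a constant will do, and $Z_i$ is empty. The bounds on the oscillations of $F$ and $R_i$ also give $|F-R_i|\le e^{CM}$ on all of $J$.

Let $\chi_i$ be given by Proposition \ref{mult}(1) at $b_i$, with $n=\mathcal{O}(M)$ so large that $e^{-n/10}e^{CM}\le1$. Define
\[
S_1=R_1,\qquad S_{i+1}=\chi_iS_i+(1-\chi_i)R_{i+1},\quad 1\le i<m .
\]
By induction, $|F-S_i|\le e^{CM}$ on $J$ and $|F-S_i|\le C$ on $J\cap(-\infty,b_i+1]$. Moreover $S_m\in\mathcal{R}(Z)$, where $Z$ is independent of $h$ and $|Z|\le\frac1\pi\int_J\omega+CM$. Hence $e^{-P(a_h)}S_m$ satisfies (\ref{tol}) with $C_0\varepsilon$ in place of $\varepsilon$, for some $C_0=C_0(\alpha,\theta,\beta)\ge1$.

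We apply this result to $\varepsilon/C_0$, which adds $\ln C_0$ to $P$. The set where $-\ln C_0<P\le0$ has measure $\mathcal{O}(1)$. Indeed, for $\beta\ne0$ all slopes of $P$ have modulus at least $\alpha|\beta|$, while for $\beta=0$ we have $P>0$ on $A$. So $M$ increases by $\mathcal{O}(1)$ and $\int_J\omega$ by $\mathcal{O}(M)$.
\end{proof}

\section{Optimality of the number of poles}\label{sec4}

Suppose now that (\ref{tol}) holds for some complex $q,p_h\in\Pi_k$. Put $S_h(s)=p_h(e^s)/q(e^s)$ and $e_h=f_h-S_h$, so that $|e_h|\le e^{-P(a_h)}$ on $J$. Consider the subspaces of $L^2(X)$
\[
V_0=\Big\{e^{s/2}\frac{p(e^s)}{q(e^s)}:p\in\Pi_k\Big\},\qquad V=\sum_j\cosh^{-4}\Big(\frac{s-j}{2}\Big)V_0,
\]
where $j$ runs over the integers $\lfloor u\rfloor$, $u\in X$. The multiplier equals $16e^{2j}\lambda^2/(\lambda+e^j)^4$. Passing to a common denominator we get
\begin{equation}\label{dim}
\dim V\le k+1+4(|X|+2).
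\end{equation}
We shall show that $V$ nearly contains most wave packets centered at a point $u$ with frequency below $\omega(u)$. This forces its dimension to be large.

We use the divided difference and the singular integral
\[
\Delta f(s,t)=\frac{f(t)-f(s)}{\sinh((s-t)/2)},\qquad \mathcal{T}m(s)=\mathrm{p.v.}\int_\R\frac{m(t)\,dt}{\sinh((s-t)/2)} .
\]
The operator $\mathcal{T}$ is bounded on $L^2(\R)$, since its Fourier multiplier is $-2\pi i\tanh(\pi x)$. From $\sinh((s-t)/2)=\frac12e^{-(s+t)/2}(e^s-e^t)$ we see that
\begin{equation}\label{loewner}
\Delta S_h(\cdot,t)\in V_0,\qquad t\in J .
\end{equation}

Cut $X$ at the endpoints of $A$ only. Discard the parts of length at most $2$, and shorten the others by $1$ at each end. This leaves at most three disjoint intervals $(l,r)$ with $[l-1,r+1]\subset J$. Each is contained in $A$ or disjoint from it, and
\begin{equation}\label{trim}
\sum_{(l,r)}\int_l^r\omega\ge\int_J\omega-CM .
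\end{equation}
Fix one of them. Let $d_*=\min(d,2\pi)$ if $(l,r)\subset A$, and $d_*=2\pi$ otherwise. With $\gamma=\pi/d_*\ge1/2$ and the principal logarithm, define
\[
\tau(w)=\frac1\gamma\ln\frac{e^{\gamma w}+e^{\gamma l}}{1+e^{\gamma(w-r)}},\qquad|y|<d_* .
\]
The fraction is a real M\"obius function of $e^{\gamma w}$ with positive determinant. So $\tau$ is holomorphic, $\Im\tau$ has the sign of $y$, and $|\Im\tau|\le d_*$. Moreover $\tau$ is continuous up to the boundary except at four points, and $\tau(t\pm id_*)$ is real for $t\notin[l,r]$.

Let $u\in(l,r)$ and $D=\min(u-l,r-u)$. On $\R$ we have $\tau'>0$ and
\begin{equation}\label{tau}
0<1-\tau'(s)=\sigma(\gamma(s-l))+\sigma(\gamma(r-s))\le2e^{(|s-u|-D)/2}.
\end{equation}
The wave packets are the unit vectors of $L^2(\R)$ given by
\[
g_{u,\xi}(s)=(2/\pi)^{1/4}e^{i\xi\tau(s)-(s-u)^2},\qquad\xi\in\R .
\]

\begin{proposition}\label{packet}
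For $u\in(l,r)$ and $|\xi|\le\omega(u)$,
\[
\dist_{L^2(X)}(g_{u,\xi},V)\le C\Big(e^{-d_*(\omega(u)-|\xi|)/2}+\frac1{1+|\xi|}+e^{-D/2}\Big).
\]
\end{proposition}

\begin{proof}
The claim is trivial for $|\xi|\le1$. Since $H$ is symmetric about the real axis, (\ref{tol}) can also be satisfied with the conjugate of $q$, and $\overline{g_{u,\xi}}=g_{u,-\xi}$. We may therefore assume $\xi\ge1$. Put
\[
G(w)=g_{u,\xi}(w)\cosh^4\Big(\frac{w-\lfloor u\rfloor}{2}\Big),\qquad\|v\|_u=\big\|e^{-2|s-u|}v(s)\big\|_{L^2(X)} .
\]
By the definition of $V$, it is enough to find $v\in V_0$ such that $\|G-v\|_u$ obeys the stated bound. With $\Gamma(t)=e^{-(t-u)^2/2}$, the properties of $\tau$ give, for $|y|\le d_*$,
\begin{equation}\label{G}
\begin{aligned}
|G(w)|&\le Ce^{d_*\xi}\Gamma(t),\\
|G(w)|&\le C\Gamma(t)\quad\text{if }y\ge0,\text{ or if }y=-d_*\text{ and }t\notin[l,r].
\end{aligned}
\end{equation}
By dominated convergence, these bounds allow us to move contours up to the boundary of the strip.

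\smallskip
\emph{Case 1: $(l,r)$ is disjoint from $A$, or $d>2\pi$.} Here $d_*=2\pi$ and $P(u)=2\pi\omega(u)$. We use only the step $h=e^{-\alpha a}$ with $a=\hat u$. Let
\[
\varrho(w)=\cosh\frac{\alpha(w-a)}2,\qquad\kappa(s)=\frac{\sinh(\alpha s/2)}{\sinh(s/2)}\in(0,1).
\]
A direct computation and a classical integral \cite[\S3.981]{GR} give
\[
\Delta f_h(s,t)=\frac{\kappa(s-t)}{2\varrho(s)\varrho(t)},\qquad\int_\R\kappa(s)e^{-ixs}ds=\frac{2\pi\sin\pi\alpha}{\cosh2\pi x+\cos\pi\alpha}.
\]
Let $W=\varrho G$. The Fourier transform of $W(\cdot\pm2\pi i)$ is $e^{\mp2\pi x}$ times that of $W$. Consequently $G(s)=\int_\R m(t)\Delta f_h(s,t)\,dt$, where
\[
m(t)=\frac{\varrho(t)}{2\pi\sin\pi\alpha}\big(W(t+2\pi i)+W(t-2\pi i)+2\cos(\pi\alpha)W(t)\big).
\]
Take $v=\int_l^rm(t)\Delta S_h(\cdot,t)\,dt$, which lies in $V_0$ by (\ref{loewner}). With $m_0=m\mathbf{1}_{(l,r)}$ we have
\[
G-v=\mathcal{T}(m_0e_h)-e_h\mathcal{T}m_0+\int_{\R\setminus(l,r)}m(t)\Delta f_h(\cdot,t)\,dt .
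\]
By (\ref{G}), $|m_0|\le Ce^{2\pi\xi}\varrho^2\Gamma$. So the first two terms have $L^2(X)$ norm at most
\[
Ce^{-P(a)}e^{2\pi\xi+\alpha|u-a|}=Ce^{-2\pi(\omega(u)-\xi)} .
\]
Outside $[l,r]$ we have $|m|\le C\varrho^2\Gamma$. Since $\varrho(t)/\varrho(s)\le e^{|s-t|/2}$, the last term is at most $Ce^{|s-u|/2-D}$ in modulus. This settles Case 1.

\smallskip
In the remaining cases $[l,r]\subset A$. For $t\in\R$ let
\[
f^{\pm}_t(s)=\Phi\big(\alpha(s-t\mp id)\big).
\]
This is $f_h$ with $h=e^{-\alpha t\pm i\theta}$, and $h\in H$ when $t\in[l,r]$. For these $t$ we denote the approximants by $S_t^{\pm}$ and their errors by $e_t^{\pm}$. The map $t\mapsto f_t^\pm$ is continuous in the uniform norm. So we may take $S^\pm_t$ piecewise constant in $t$, with finitely many values, and still have $|e_t^{\pm}|\le2e^{-P(t)}$ on $J$.

\smallskip
\emph{Case 2: $(l,r)\subset A$ and $d<2\pi$.} Here $d_*=d$ and $P(u)=d\,\omega(u)$. Let $W(w)=e^{-(w-u)/2}G(w)$. In the strip $|y|\le d$ the only pole of $\Phi(\alpha(s-w))$ is $w=s$, with residue $1/\alpha$. Hence
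\[
G(s)=\frac{\alpha e^{(s-u)/2}}{2\pi i}\int_\R\big(W(t-id)f_t^-(s)-W(t+id)f_t^+(s)\big)dt .
\]
Define $v\in V_0$ by replacing $f_t^\pm$ with $S_t^\pm$ for $t\in(l,r)$, and with $0$ otherwise. We have $|f_t^\pm|\le C$ and $P(t)\ge P(u)-|t-u|$. So (\ref{G}) gives
\[
|G(s)-v(s)|\le Ce^{|s-u|/2}\big(e^{d\xi-P(u)}+e^{-D}\big),\qquad s\in X,
\]
which settles Case 2.

\smallskip
\emph{Case 3: $(l,r)\subset A$ and $d=2\pi$.} Now we must gain a factor $\xi$. We do so by combining divided differences with the variation of the step. Let $m(t)=G(t-2\pi i)$ and $0<|x|\le1$. In the variable $w=t-2\pi i$,
\[
m(t)\,\Delta f_t^-(s,t+x)=G(w)\,\frac{\Phi(\alpha(s-w))-f_0^-(x)}{\sinh((s-w-x)/2)} .
\]
We integrate over $t\in\R$ and move the contour from $y=-2\pi$ to $y=\pi$. On the new line the fraction is bounded, so the integral is $\mathcal{O}(1)$ by (\ref{G}). We cross the poles $w=s$ and $w=s-x$, with residues
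\[
-\frac{G(s)}{\alpha\sinh(x/2)}\qquad\text{and}\qquad-2G(s-x)\big(\Phi(\alpha x)-f_0^-(x)\big).
\]
Since $\Phi(\alpha x)=-1/(\alpha x)+\mathcal{O}(1)$, we obtain, uniformly in $s\in\R$,
\begin{equation}\label{dq}
\int_\R m(t)\Delta f_t^-(s,t+x)\,dt=\frac{4\pi i}{\alpha}\,\frac{G(s-x)-G(s)}{x}+\mathcal{O}(1).
\end{equation}
On $\R$ the function $Ge^{-i\xi\tau}$ is bounded by $C\Gamma$ and has derivative $\mathcal{O}(1)$. Together with (\ref{tau}) this yields
\begin{equation}\label{shift}
|G(s-x)-e^{-i\xi x}G(s)|\le C|x|\big(1+\xi e^{-D/2}\big).
\end{equation}

Let $\eta(x)=x(1-x^2)_+^2$ and $\eta_\xi(x)=\xi\eta(\xi x)$. Since $\eta$ is odd,
\[
\int_\R\eta_\xi(x)\frac{e^{-i\xi x}-1}{x}\,dx=-\xi\int_{-1}^1(1-x^2)^2(1-\cos x)\,dx .
\]
We integrate (\ref{dq}) against $\eta_\xi$ and use (\ref{shift}). The values $t\notin(l,r)$ contribute $\mathcal{O}(1)$, by (\ref{G}) and $|\Delta f_t^-|\le C$. So, for a constant $c_1\ne0$ depending only on $\alpha$,
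\begin{equation}\label{rep}
\int_l^r\!\!\int_\R m(t)\eta_\xi(x)\Delta f_t^-(s,t+x)\,dx\,dt=c_1\xi G(s)+\mathcal{O}\big(1+\xi e^{-D/2}\big).
\end{equation}
Define $c_1\xi v$ as the left-hand side with $S_t^-$ in place of $f_t^-$. Then $v\in V_0$ by (\ref{loewner}), because $t+x\in J$ on the support of the integrand. The replacement changes the left-hand side of (\ref{rep}) by
\begin{equation}\label{err}
\mathcal{T}n(s)-\int_l^rm(t)e_t^-(s)\,\mathcal{T}\eta_\xi(s-t)\,dt,\qquad n(z):=\int_l^rm(t)\eta_\xi(z-t)e_t^-(z)\,dt .
\end{equation}

For $|z|\le2/\xi$, the bound $|\eta_\xi'|\le C\xi^2$ and the oddness of the kernel give $|\mathcal{T}\eta_\xi(z)|\le C\xi$. For $|z|\ge2/\xi$ we get $|\mathcal{T}\eta_\xi(z)|\le C/(\xi z^2)$, because $\eta_\xi$ has mean zero and the kernel has derivative $\mathcal{O}(z^{-2})$. Thus both $\eta_\xi$ and $\mathcal{T}\eta_\xi$ have $L^1$ norm $\mathcal{O}(1)$. With $\mu=2|m|e^{-P}\mathbf{1}_{(l,r)}$ we have $|n|\le\mu*|\eta_\xi|$, and the second term in (\ref{err}) is bounded by $\mu*|\mathcal{T}\eta_\xi|$. By Young's inequality, (\ref{err}) has $L^2(X)$ norm at most $C\|\mu\|_2\le Ce^{2\pi\xi-P(u)}$. Therefore
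\[
\|G-v\|_u\le C\big(\xi^{-1}e^{2\pi\xi-P(u)}+\xi^{-1}+e^{-D/2}\big).
\]
Finally, (\ref{omega}) gives $e^{-P(u)}=(1+P(u))e^{-2\pi\omega(u)}$. For $1\le\xi\le\omega(u)$ we also have $(1+P(u))/\xi\le C(1+\omega(u)-\xi)$. So the first term is at most $Ce^{-\pi(\omega(u)-\xi)}$, as required.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $0<\alpha<1$, $0\le\theta<\pi$, $|\beta|\le1$ and $\varepsilon>0$, with $\varepsilon<1$ if $\beta=0$. Let $\omega$ and $M$ be given by (\ref{P})--(\ref{M}), and assume that $X$ is bounded. Then the least number of common poles for (\ref{tol}) satisfies
\[
\left|K(\varepsilon)-\frac1\pi\int_{\ln c}^{\ln\Lambda}\omega(s)\,ds\right|\le CM,
\]
where $C$ depends only on $\alpha,\theta,\beta$. The same estimate holds if the poles are required to be real and negative.
\end{theorem}

\begin{proof}
By Theorem \ref{upper} only the lower bound remains. For $u\in(l,r)$ put $g^*_{u,\xi}=\mathbf{1}_{(l,r)}\sqrt{\tau'}\,g_{u,\xi}$. By (\ref{tau}), and since $|s-u|\ge D$ outside $(l,r)$,
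\begin{equation}\label{star}
\|g_{u,\xi}-g^*_{u,\xi}\|_{L^2(\R)}\le Ce^{-D/2}.
\end{equation}
For $v\in L^2(X)$, the substitution $x=\tau(s)$ and Plancherel's theorem give
\[
\frac1{2\pi}\int_\R|\langle v,g^*_{u,\xi}\rangle|^2d\xi=\sqrt{\frac2\pi}\int_l^r|v(s)|^2e^{-2(s-u)^2}ds .
\]
The integral of this expression over $u\in(l,r)$ is at most $\int_l^r|v|^2$. We sum over the intervals $(l,r)$ and over an orthonormal basis of $V$. If $\mathcal{P}$ is the orthogonal projection onto $V$, the result is
\begin{equation}\label{bessel}
\dim V\ge\sum_{(l,r)}\frac1{2\pi}\int_l^r\!\!\int_{|\xi|\le\omega(u)}\|\mathcal{P}g^*_{u,\xi}\|^2\,d\xi\,du .
\end{equation}
By (\ref{star}) and Proposition \ref{packet},
\begin{align*}
\|\mathcal{P}g^*_{u,\xi}\|^2&=\|g^*_{u,\xi}\|^2-\dist(g^*_{u,\xi},V)^2\\
&\ge1-C\big(e^{-d_*(\omega(u)-|\xi|)}+(1+|\xi|)^{-2}+e^{-D/2}\big).
\end{align*}
In (\ref{bessel}), the first two terms in parentheses contribute $\mathcal{O}(|X|)$ and the third contributes $\mathcal{O}(\sup_X\omega)$. Hence $\dim V\ge\frac1\pi\sum\int_l^r\omega-CM$. The claim follows from (\ref{dim}) and (\ref{trim}).
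\end{proof}

\section{The case of unbounded operators}\label{sec5}

We return to the errors (\ref{Ek}). For $\theta=0$ the next theorem gives (\ref{res1}) and (\ref{res2}).

\begin{theorem}\label{unb}
Let $0<\alpha<1$, $c>0$ and $k\ge1$.
\begin{enumerate}
\item For $h_0>0$, with constants depending on $\alpha$, $c$ and $h_0$,
\[
E_k([h_0,+\infty))\asymp E_k(\{h_0\})\asymp e^{-2\pi\sqrt{\alpha k}}.
\]
\item For $H=\{h\ne0:|\arg h|\le\theta\}$, $0\le\theta<\pi$, with constants depending only on $\alpha$ and $\theta$,
\[
E_k(H)\asymp c^{-\alpha}\,k^{\nu/2}\exp\Big(-\sqrt{2\pi\min(2\pi\alpha,\pi-\theta)\,k}\Big),
\]
where $\nu=1$ if $2\pi\alpha=\pi-\theta$ and $\nu=0$ otherwise.
\end{enumerate}
The upper bounds are attained with real negative poles.
\end{theorem}

\begin{proof}
Take $\Lambda=+\infty$, $\beta=1$ and $\varepsilon=c^{-\alpha}e^{-T}$ with $T\ge1$. In case (2) we have $A=\R$, $P(s)=T-\alpha(s-\ln c)$ and $M=\mathcal{O}(T)$. Let $b=\sqrt{2\pi\min(2\pi\alpha,\pi-\theta)}$. Theorem \ref{main} gives
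\[
b^2K(\varepsilon)=2\int_0^T\big(x+\nu\ln(1+x)\big)dx+\mathcal{O}(T)=(T+\nu\ln T)^2+\mathcal{O}(T).
\]
Hence $b\sqrt{K(\varepsilon)}=T+\nu\ln T+\mathcal{O}(1)$. Now $E_k\le\varepsilon$ if $k\ge K(\varepsilon)$, and $E_k\ge\varepsilon$ if $k<K(\varepsilon)$. Choosing $T=b\sqrt k-\frac\nu2\ln k\mp C'$ with $C'$ large proves the two bounds for large $k$. They extend to all $k\ge1$, because $E_k$ is nonincreasing and the choice $p=0$ gives $E_k\le Cc^{-\alpha}$.

In case (1), for both sets of steps, $P$ has the same expression as above and $\omega=\omega_0$ for $s>a_{h_0}$. The rest of $J$ has length independent of $T$, and $P\le T$ there. So $4\pi^2\alpha K(\varepsilon)=T^2+\mathcal{O}(T)$, with a constant that now depends also on $c$ and $h_0$. We conclude as before.
\end{proof}

\begin{remark}
Theorem \ref{main} also describes the passage from (\ref{res1}) to (\ref{res2}). Let $H=[h_0,+\infty)$, let $\beta$, $\varepsilon$ and $T$ be as in the last proof, and put $\ell=\min\big(T,(-\ln(h_0c^{\alpha}))_+\big)$. Integrating (\ref{omega}) we find
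\[
K(\varepsilon)=\frac{T^2+(2\alpha-1)_+\,\ell(2T-\ell)+2\nu\ell\ln(1+T)}{4\pi^2\alpha}+\mathcal{O}(T).
\]
Here $\nu=1$ exactly when $\alpha=1/2$, and the constant depends only on $\alpha$.
\end{remark}

\section{The case of bounded operators}\label{sec6}

Let $\mathcal{L}_N$ be a Hermitian matrix with spectrum in $[c,\Lambda]$, $\Lambda<+\infty$. In this situation even the absolute error can be made small for all steps at once.

\begin{theorem}\label{bnd}
Let $H=(0,+\infty)$, $\beta=0$ and $\varepsilon=e^{-T}<1$. Let $\nu=1$ if $\alpha=1/2$ and $\nu=0$ otherwise. Then, with a constant depending only on $\alpha$,
\[
K(\varepsilon)=\frac{\max(\alpha,1/2)}{\pi^2}\big(T+\nu\ln(1+T)\big)\ln\frac\Lambda c+\mathcal{O}\Big(1+T+\ln\frac\Lambda c\Big).
\]
\end{theorem}

\begin{proof}
Apply Theorem \ref{main} with $A=\R$, $P\equiv T$, $X=J$ and $d=\pi/\alpha$.
\end{proof}

For comparison, the bound of \cite[Corollary 3.18]{MR} guarantees this accuracy with about $\pi^{-2}\ln(8/\varepsilon)\ln(16\Lambda/c)$ poles. When $1/\varepsilon$ and $\Lambda/c$ both tend to infinity, Theorem \ref{bnd} lowers that number by the factor $\max(\alpha,1/2)$ and shows that no smaller factor is possible.

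The same count governs rational Krylov methods with poles chosen in advance. Let $q\in\Pi_k$ have no zeros in $[c,\Lambda]$. Let the columns of $W$ be an orthonormal basis of $\{p(\mathcal{L}_N)q(\mathcal{L}_N)^{-1}v:p\in\Pi_k\}$. The Krylov approximation to $(I+h\mathcal{L}_N^\alpha)^{-1}v$ is
\[
x_h=W\big(I+h(W^*\mathcal{L}_NW)^{\alpha}\big)^{-1}W^*v .
\]
The following consequence of standard facts transfers both our upper and our lower bounds to $x_h$.

\begin{proposition}
Let $h>0$, and let $\delta_h$ be the uniform distance on $[c,\Lambda]$ from $f(\lambda)=(1+h\lambda^\alpha)^{-1}$ to $\Pi_k/q$. The supremum of $\|f(\mathcal{L}_N)v-x_h\|_2$ over all $N$, all $\mathcal{L}_N$ as above and all unit vectors $v$ lies between $\delta_h$ and $2\delta_h$.
\end{proposition}

\begin{proof}
The upper bound is the quasi-optimality estimate \cite[Corollary 3.4]{Gu} for Hermitian matrices. By duality for finite-dimensional subspaces \cite{RS}, there are finitely many $\lambda_j\in[c,\Lambda]$ and $\mu_j\in\mathbb{C}$, with $\sum|\mu_j|=1$, such that $\sum\mu_j(f-p/q)(\lambda_j)=\delta_h$ for all $p\in\Pi_k$. Take $\mathcal{L}_N=\operatorname{diag}(\lambda_j)$ and $v_j=|\mu_j|^{1/2}$. By the Cauchy--Schwarz inequality, every vector of the Krylov space is at distance at least $\delta_h$ from $f(\mathcal{L}_N)v$.
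\end{proof}

\section{Concluding remarks}

For unbounded self-adjoint operators we have found the exact order of the worst-case error when the resolvent of a fractional power is approximated with poles independent of the step. The transition in (\ref{res2}) comes from two competing lengths in the variable $\ln\lambda$. One is the period $2\pi$ of a rational function of $\lambda$ in the imaginary direction. The other is the distance $\pi/\alpha$ from the real axis to the moving poles of the resolvent. The smaller one sets the density of the common poles, and they coincide at $\alpha=1/2$.

The analysis has some limits. We have not determined the asymptotic constants in Theorem \ref{unb}, and the constants produced by the proofs are large. For fixed $\Lambda/c$ the remainder in Theorem \ref{bnd} has the order of the main term, so the exact geometric rate on a fixed interval is left open. Finally, the construction uses a few poles of high multiplicity, and we have not studied its behavior in floating point arithmetic.

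\begin{thebibliography}{99}

\bibitem{AN} L. Aceto and P. Novati, \emph{Pad\'e-type approximations to the resolvent of fractional powers of operators}, J. Sci. Comput. 83 (2020); arXiv:1905.06745.

\bibitem{Ak} N. I. Achieser, \emph{Theory of Approximation}, Ungar, New York, 1956.

\bibitem{BR} B. Beckermann and L. Reichel, \emph{Error estimates and evaluation of matrix functions via the Faber transform}, SIAM J. Numer. Anal. 47 (2009), 3849--3883.

\bibitem{Be} F. A. Berezin, \emph{Covariant and contravariant symbols of operators}, Math. USSR-Izv. 6 (1972), 1117--1151.

\bibitem{BP} A. Bonito and J. E. Pasciak, \emph{Numerical approximation of fractional powers of elliptic operators}, Math. Comp. 84 (2015), 2083--2110.

\bibitem{DHS} T. Danczul, C. Hofreither and J. Sch\"oberl, \emph{A unified rational Krylov method for elliptic and parabolic fractional diffusion problems}, arXiv:2103.13068.

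\bibitem{DDN} E. Denich, L. G. Dolce and P. Novati, \emph{A Gauss--Laguerre approach for the resolvent of fractional powers}, Electron. Trans. Numer. Anal. 58 (2023).

\bibitem{Ga} T. Ganelius, \emph{Rational approximation to $x^\alpha$ on $[0,1]$}, Anal. Math. 5 (1979), 19--33.

\bibitem{GR} I. S. Gradshteyn and I. M. Ryzhik, \emph{Table of Integrals, Series, and Products}, 7th ed., Academic Press, 2007.

\bibitem{Gu} S. G\"uttel, \emph{Rational Krylov approximation of matrix functions: numerical methods and optimal pole selection}, GAMM-Mitt. 36 (2013), 8--31.

\bibitem{GS} S. G\"uttel and S. Shao, \emph{Uniform-in-time rational approximation of the matrix exponential with real poles}, arXiv:2607.18018.

\bibitem{HLMM} S. Harizanov, R. Lazarov, S. Margenov and P. Marinov, \emph{The best uniform rational approximation: applications to solving equations involving fractional powers of elliptic operators}, arXiv:1910.13865.

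\bibitem{HHT} A. Herremans, D. Huybrechs and L. N. Trefethen, \emph{Resolution of singularities by rational functions}, SIAM J. Numer. Anal. 61 (2023), 2580--2600.

\bibitem{La} H. J. Landau, \emph{Necessary density conditions for sampling and interpolation of certain entire functions}, Acta Math. 117 (1967), 37--52.

\bibitem{Lo} K. L\"owner, \emph{\"Uber monotone Matrixfunktionen}, Math. Z. 38 (1934), 177--216.

\bibitem{MR} S. Massei and L. Robol, \emph{Rational Krylov for Stieltjes matrix functions: convergence and pole selection}, arXiv:1908.02032.

\bibitem{RS} T. J. Rivlin and H. S. Shapiro, \emph{A unified approach to certain problems of approximation and minimization}, J. Soc. Indust. Appl. Math. 9 (1961), 670--699.

\bibitem{St} H. Stahl, \emph{Best uniform rational approximation of $x^\alpha$ on $[0,1]$}, Acta Math. 190 (2003), 241--306.

\bibitem{TNW} L. N. Trefethen, Y. Nakatsukasa and J. A. C. Weideman, \emph{Exponential node clustering at singularities for rational approximation, quadrature, and PDEs}, Numer. Math. 147 (2021), 227--254.

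\bibitem{XXYZ} S. Xiang, J. Xiang, S. Yang and Y. Zhong, \emph{Lightning plus polynomial approximation: optimal root-exponential convergence for singular functions in corner domains}, arXiv:2605.30796.

\end{thebibliography}

\end{document}
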